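# Parameter-free Sampled Fictitious Play Can Learn and Forget a Shortest Path Infinitely Often

Claude

*Autonomous unpublished manuscript*

Parameter-free Sampled Fictitious Play (SFP) almost surely draws a shortest path of an acyclic network after finitely many iterations. We show that this guarantee cannot be strengthened to convergence of the distribution from which the algorithm samples. Our results concern networks with a unique optimal path. If no path has more than two decision nodes, the sampled path converges in distribution to the optimal one. With three decision nodes, the long-run dynamics can approximate any inward-pointing $C^1$ vector field on a simplex, and the sampling distribution can cycle forever. With more decision nodes, the probability of drawing the optimal path can rise above $1-\varepsilon$ and fall below $\varepsilon$ infinitely often. In our examples these behaviors occur almost surely unless the initial path is already optimal, an event of arbitrarily small probability.

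*Key words*: Sampled Fictitious Play, Dynamic Programming, stochastic approximation, nonconvergence

## 1. Introduction

Dolinskaya, Epelman, Şişikoğlu and Smith (2014) solve a deterministic dynamic program by treating the nodes of its network as players with a common cost. In each iteration, every node draws one action from its history of best replies. It then records a best reply to the other nodes' draws, with ties broken at random. A node off the drawn path is indifferent among its actions, so tie-breaking alone makes the algorithm explore. Dolinskaya et al. prove that the optimal path is eventually drawn, and hence that the incumbent solution converges.

Classical theorems on fictitious play describe something else, namely the empirical frequencies of the histories. These frequencies are what the algorithm has learned: they determine which paths it evaluates, and they assign a randomized action to every state. One would hope that they concentrate on the optimal path, or at least settle down.

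We show that both hopes fail, and that the exploration mechanism is responsible. A node learns while the drawn path visits it and forgets while the path avoids it. Its history is therefore a fading record of the traffic through it. An upstream node reads this record when it compares costs, and rewrites it when it directs traffic. We use this feedback to produce prescribed dynamics.

### 1.1. Related Work and our Contributions

In games of identical interest, fictitious play approaches the set of equilibria (Monderer and Shapley 1996), although it can do so very slowly (Panageas et al. 2023, Anagnostides et al. 2026). Convergence survives sampling if the sample size grows (Lambert et al. 2005), or if single samples are averaged into running payoff estimates (Swenson et al. 2017). Epelman et al. (2011) obtain convergence to optimal policies for a variant with added exploration. Parameter-free SFP uses none of these devices. Its mean dynamics is a sampling best response dynamics, of the kind studied by Kaniovski and Young (1995) and Oyama et al. (2015).

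When payoffs differ between players, fictitious play can cycle (Shapley 1964) or be chaotic (van Strien and Sparrow 2011). In potential games, nonconvergence is known for other learning rules. Examples are multiplicative weights with a constant step size (Palaiopanos et al. 2017) and regret matching (arXiv:2612.30801), where the potential nevertheless converges.

The closest results in form are those of Smale (1976) and Andrade et al. (2021). Smale embeds arbitrary dynamics in systems of competing species, and Andrade et al. approximate arbitrary flows by replicator dynamics in matrix games. From these works we borrow the plan of creating an attracting simplex and prescribing the motion on it through fitness differences. They are free to choose the interaction terms or payoff matrix. Here there is a single additive cost, and the conclusions must hold for the random algorithm from its own initialization. We know of no earlier nonconvergence example for parameter-free SFP.

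Call a node a *decision node* if it has at least two outgoing arcs. The *depth* of a network is the largest number of decision nodes on a path. Let $q_k$ be the conditional probability, given the histories, of drawing the optimal path in iteration $k$. For networks with a unique optimal path we prove the following.

1. At depth at most two, the frequencies converge and $q_k\to1$ almost surely (Proposition 2).
2. At depth three, the long-run dynamics can approximate any inward-pointing $C^1$ vector field on a simplex of any dimension (Theorem 1). In particular, the frequencies can approach a limit cycle on which even the expected cost oscillates (Theorem 2).
3. At unrestricted depth, $\liminf q_k$ and $\limsup q_k$ can be placed arbitrarily near any two numbers $0\le q_-\le q_+\le1$ (Theorem 3).

Statements 2 and 3 hold almost surely on the event that the initial path is not optimal. This restriction is necessary, since an optimal initial path is redrawn forever.

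## 2. Parameter-Free SFP and its Mean Dynamics

### 2.1. Notation and problem definition

A *network* is a finite acyclic directed graph with arc costs, a root and a target. Every node except the target has an outgoing arc. We always assume that the minimum-cost path from the root to the target is unique.

We allow parallel arcs and paths of unequal lengths in our descriptions. Inserting dummy nodes, each with one outgoing arc, gives a staged network without parallel arcs in which all root-to-target paths have the same number $S$ of arcs. This is the setting of Dolinskaya et al. The insertion changes neither the depth nor the behavior of the decision nodes.

A choice of one arc at each node determines a path from the root. The nodes on this path are *in play*, and every node incurs its cost. The algorithm makes all of its random choices independently, as follows.

*Step 0.* Each node starts its history with one uniformly random outgoing arc.

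*Step 1.* Each node draws a uniformly random entry of its history.

*Step 2.* Each node replies with an arc chosen uniformly among those that minimize the path cost, given the other nodes' draws.

*Step 3.* Each node adds its reply to its history, and the algorithm returns to Step 1.

In particular, a node that is not in play replies uniformly at random. Let $\mathcal N$ be the event that the path determined in Step 0 is not optimal.

Let $x^k$ list the frequencies of all arcs in the histories at the start of iteration $k$. It lies in a product of simplices $X$, and $q_k$ is the product of its coordinates along the optimal path. Let $R(x)$ list the reply probabilities when the draws are made according to $x$. Then $R$ is polynomial and

$$x^{k+1}=x^k+\frac{1}{k+1}\big(R(x^k)-x^k+U^{k+1}\big),\tag{1}$$

where the $U^k$ are bounded martingale differences.

We write $\langle z\rangle$ for the sum of the coordinates of a vector $z$, and $\Delta$ for the probability simplex in $\mathbb R^d$, where $d\ge2$. An *inward field* is a $C^1$ map $f:\Delta\to\mathbb R^d$ such that $\langle f\rangle=0$, and $f_i(\xi)>0$ whenever $\xi_i=0$.

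### 2.2. Limit Trajectories

Place $x^k$ at time $\log k$ and interpolate linearly to obtain a path $\hat x$. A *limit trajectory* is a locally uniform limit on $\mathbb R$ of shifts $\hat x(t_l+\cdot)$ with $t_l\to\infty$.

For a bounded continuous function $g$ on $\mathbb R$, put

$$(\mathcal Mg)(t)=\int_0^\infty e^{-\tau}g(t-\tau)\,d\tau .$$

This is the only solution of $\dot x=g-x$ that is bounded on $\mathbb R$. We will often use that $\inf g\le\mathcal Mg\le\sup g$.

**Proposition 1.** *Almost surely,*

$$x^k-\frac1k\sum_{l<k}R(x^l)\to0.\tag{2}$$

*Moreover, every accumulation point of $(x^k)$ lies on a limit trajectory, and every limit trajectory satisfies $x=\mathcal MR(x)$, that is,*

$$\dot x=R(x)-x.\tag{3}$$

*Proof.* Statement (2) is the strong law for bounded martingale differences. The path $\hat x$ is Lipschitz, so the Arzelà–Ascoli theorem gives the second claim. After the substitution $l=e^{t-\tau}$, (2) becomes $\hat x(t)-\int_0^te^{-\tau}R(\hat x(t-\tau))\,d\tau\to0$. Dominated convergence now gives the third claim. □

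Part (a) below is a pathwise form of Proposition 1 of Dolinskaya et al. and uses their backward induction.

**Proposition 2.** *(a) In every network, $\liminf q_k>0$ almost surely.*

*(b) If the depth is at most two, then almost surely $x^k$ converges and $q_k\to1$.*

*Proof.* Let $N$ be the largest out-degree. Along a limit trajectory, let $\underline x_l$ be the infimum of the frequency of the optimal arc at the $l$th decision node of the optimal path. When this node is out of play, it replies optimally with probability at least $1/N$. When it is in play, it replies optimally if all later nodes of the optimal path draw optimally. Those later draws are independent of its being in play. Hence

$$\underline x_l\ge\min\Big\{1/N,\ \prod_{l'>l}\underline x_{l'}\Big\}.$$

Backward induction gives a positive lower bound common to all limit trajectories, which proves (a).

For (b), the first decision node is always in play. If it is the only one on the optimal path, it always replies optimally. Otherwise $\underline x_1\ge\underline x_2$. The second decision node replies optimally whenever it is in play, so $\underline x_2\ge\underline x_1+(1-\underline x_1)/N$. Thus $\underline x_1=\underline x_2=1$. Nodes off the optimal path are then never in play along the limit trajectory, so their frequencies are uniform. Hence $(x^k)$ has a single accumulation point. □

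### 2.3. Three Results from the Literature

**Fact 1** (Benaïm 1996). Almost surely, the set of accumulation points of (1) is compact, connected and invariant under (3), and the flow restricted to it is chain recurrent.

**Fact 2** (Pemantle 1990, Theorem 1). Let $x^\ast$ be a rest point of (3) that is *linearly unstable*, meaning that its linearization has an eigenvalue with positive real part. Suppose that, for $x^k$ near $x^\ast$, the conditional expectation of $(\vartheta\cdot U^{k+1})^+$ is bounded below by a positive constant, uniformly over unit vectors $\vartheta$ parallel to the affine hull of $X$. Then $\Pr(x^k\to x^\ast)=0$.

**Fact 3** (Fenichel 1971; Hirsch et al. 1977, Theorem 4.1). Let $w_0$ be a smooth function on a neighborhood of $\Delta$ in its affine hull. Consider a smooth system $\dot\xi=0$, $\dot w=Q(\xi,w)$ near the graph of $w_0$. Suppose that, on this graph, $Q=0$ and all eigenvalues of $\partial Q/\partial w$ have negative real part. Then there is $\delta_1>0$ with the following property. Every sufficiently $C^1$-small perturbation of the system is tangent to the graph of a $C^1$ function $w_1$ on $\Delta$. That graph contains every solution of the perturbed system with $\xi(t)\in\Delta$ and $\|w(t)-w_0(\xi(t))\|\le\delta_1$ for all $t\in\mathbb R$. Moreover, $w_1\to w_0$ in $C^1$ as the perturbation tends to zero.

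Fact 3 is the persistence theorem for normally hyperbolic manifolds, which is usually stated without boundary. To reduce to that case, subtract $w_0(\xi)$ from $w$. Then replace $\xi$ in the right-hand sides by a smooth periodic function of $\xi$ that takes values in the given neighborhood and equals $\xi$ near $\Delta$. The graph becomes a torus.

## 3. A Family of Networks

### 3.1. Construction

Call $i\in\{1,\dots,d\}$ a *type*, $j\in\{1,\dots,J\}$ a *level*, and the pair $(i,j)$ a *class*. The parameters are positive integers $J$ and $L$, positive rationals $\gamma$, $\lambda_{ij}$ and $e_{ij}$, and rationals $h_i\in[0,1/2)$. They must satisfy

$$\frac{e_{ij}}L\sum_{l=1}^J\lambda_{il}+h_i<1\quad\text{for all }i,j.\tag{4}$$

Let $n$ be a large integer for which all the counts below are integers, and put $C=(J+2)L$. A *costly* arc may have any cost of at least $C+1$.

**Lock.** The lock consists of two nodes in series, followed by the target. Each has $n$ parallel arcs to its successor. One has cost $0$, and the others are costly.

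**Chains.** Class $(i,j)$ has $\lambda_{ij}n/L$ chains. A chain consists of $L$ nodes in series, followed by the target. Each has $n/\gamma$ parallel arcs to its successor. One has cost $0$, and the others have cost $J+2$.

**Relays.** Class $(i,j)$ has $n^3$ nodes called relays. Each has $n^4$ arcs:

- one *exit* to the target, of cost $1$;
- $e_{ij}n^3$ arcs to the first node of each chain of type $i$, at every level;
- $h_in^4$ arcs to the first lock node;
- remaining arcs to the target.

For each chain in the relay's own class, $n^2$ of the arcs to that chain are *probes*, of cost $j+1$. All arcs other than the exit and the probes are costly. By (4), these counts are feasible for large $n$.

**Root.** The root has arcs of cost $0$ to the first lock node and to every relay. It also has a *default* arc of cost $C$ to the target.

The only path of cost $0$ goes directly through the lock, so it is the unique optimal path. Also, $\Pr(\mathcal N)\ge1-n^{-2}$.

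Every node other than the root has a *preferred* arc, which is its reply whenever it is in play. This is the exit for a relay, and the arc of cost $0$ for a lock or chain node.

Say that a chain *fires* if one of its nodes draws its preferred arc. Suppose that no chain has two such nodes. A probe of level $j$ into a firing chain then gives total cost $j+1+(J+2)(L-1)\le C-1$. A probe into any other chain gives total cost greater than $C$. The root therefore chooses uniformly from the first nonempty category in this list:

1. the arc to the lock, if both lock nodes drew their preferred arcs;
2. arcs to relays that drew their exits;
3. arcs to relays that drew a probe into a firing chain, at the lowest level where this happened;
4. the default arc.

A relay can thus enter the root's history because of a rare probe. When that entry is drawn later, the relay almost always sends the path along a costly arc. The probes determine what the root reads, while the costly arcs determine which nodes it trains.

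### 3.2. Reduced Equations

Along a limit trajectory, let $\pi_u$ be the probability that a non-root node $u$ is in play, and put $m_u=\mathcal M\pi_u$. By Proposition 1, the frequency vector of $u$ is a mixture of its preferred arc, with weight $m_u$, and the uniform distribution, with weight $1-m_u$.

Let $y_{ij}$ be the total frequency of the root's arcs to relays of class $(i,j)$, and let $m_{ij}$ be the sum of $m_u$ over those relays. Let $1-a$ be the frequency of the root's arc to the lock. The two lock nodes are in play together, so their preferred arcs have a common frequency $1-b$. Put

$$p=2b-b^2,\qquad Z=\sum_{i,j}m_{ij}.$$

**Proposition 3.** *On every limit trajectory, the root's arc to a relay $u$ of class $(i,j)$ has frequency $y_{ij}/n^3$, and $m_u=m_{ij}/n^3$. All chain nodes $u$ of type $i$ have a common value $m_u=z_i/n$. Furthermore,*

$$\begin{aligned}
\dot y_{ij}&=pB^n_{ij}(m,z)-y_{ij},&\dot m_{ij}&=y_{ij}-m_{ij},\\
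\dot z_i&=\sum_je_{ij}y_{ij}\Big(1-\frac{m_{ij}}{n^3}\Big)-z_i,&\dot a&=p-a,\\
\dot b&=\Big(1-\frac1n\Big)\Big[a-\sum_{i,j}h_iy_{ij}\Big(1-\frac{m_{ij}}{n^3}\Big)\Big]-b.
\end{aligned}\tag{5}$$

*Here the polynomial $B^n_{ij}$ is the probability that the root replies with a relay of class $(i,j)$, given that it does not reply with the lock.*

*Proof.* Let $u,u'$ be relays of the same class, and let $y_u,y_{u'}$ be the frequencies of the root's arcs to them. Fix the distributions of all other nodes. Let $\Theta(\mu,\mu')$ be the probability that the root replies with $u$ minus the probability that it replies with $u'$, when these relays draw from $\mu$ and $\mu'$.

The form $\Theta$ is bilinear and antisymmetric. Its value at the actual frequencies is therefore

$$(m_u-m_{u'})\,\Theta(\text{exit},\text{uniform}).$$

Since $\Theta(\text{exit},\text{exit})=0$, the last factor has absolute value at most $1-n^{-4}$. Using $m_u=\mathcal My_u$, we obtain

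$$\sup|y_u-y_{u'}|\le(1-n^{-4})\sup|m_u-m_{u'}|\le(1-n^{-4})\sup|y_u-y_{u'}|.$$

Both differences therefore vanish.

A relay of class $(i,j)$ draws each arc other than its exit with probability $(1-m_{ij}/n^3)/n^4$. Hence every chain of type $i$ is in play with probability $\frac1n\sum_je_{ij}y_{ij}(1-m_{ij}/n^3)$. Likewise, the bracket in (5) is the probability that the lock is out of play. The root rejects the lock with probability $p$, and its choice among the other arcs does not depend on the lock's draws. These observations give (5). □

The variables $(y,m,z,a,b)$ parametrize an affine subspace of the affine hull of $X$. The same computation shows that (3) is tangent to this subspace and restricts to (5). Since these are polynomial identities, they hold on the whole subspace.

Write $\lambda_j=(\lambda_{1j},\dots,\lambda_{dj})$ and $\tilde z=z+\gamma\mathbf 1$, and define the entire functions

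$$\chi(Z)=\frac{1-e^{-Z}}Z,\qquad\psi_j(z)=\int_0^1e^{-(\lambda_1+\dots+\lambda_{j-1}+\tau\lambda_j)\cdot z}\,d\tau.$$

**Proposition 4.** *As $n\to\infty$ with the other parameters fixed, $B^n_{ij}$ converges in $C^1$ on bounded sets to*

$$B_{ij}(m,z)=m_{ij}\chi(Z)+e^{-Z}\lambda_{ij}\tilde z_i\psi_j(\tilde z).\tag{6}$$

*Moreover, $\sum_{i,j}B_{ij}=1-\exp\big(-Z-\sum_j\lambda_j\cdot\tilde z\big)$.*

*Proof.* First fix $m$ and $z$ with positive coordinates. In class $(i,j)$, the number of exits drawn and the number of firing chains converge in law to Poisson variables with means $m_{ij}$ and $\lambda_{ij}\tilde z_i$. All these counts are independent. The probability that some chain has two preferred draws is $O(1/n)$.

An exit is drawn with limiting probability $1-e^{-Z}$. A uniformly chosen exit then has class $(i,j)$ with limiting probability $m_{ij}/Z$. This gives the first term of (6).

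Given that no exit is drawn, the relays draw independently and uniformly from their other arcs. The number that probe a given firing chain is binomial with parameters $n^3$ and $n^2/(n^4-1)$. Divided by $n$, it tends to $1$ in probability. Since the number of firing chains is tight, the root asymptotically selects a uniformly random firing chain of the lowest firing level. That chain has class $(i,j)$ with limiting probability

$$e^{-(\lambda_1+\dots+\lambda_{j-1})\cdot\tilde z}\,\big(1-e^{-\lambda_j\cdot\tilde z}\big)\,\frac{\lambda_{ij}\tilde z_i}{\lambda_j\cdot\tilde z}=\lambda_{ij}\tilde z_i\psi_j(\tilde z).$$

This proves pointwise convergence. The formula for the sum follows by telescoping.

Next, expand $B^n_{ij}$ according to which relays and chain nodes use the preferred component of their mixtures. Each term is a number in $[0,1]$ times a product of factors $m_u$ and $1-m_u$. For complex arguments we therefore have

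$$|B^n_{ij}|\le\prod_u\big(|m_u|+|1-m_u|\big)\le\exp\Big(2\sum_{i,j}\big(|m_{ij}|+\lambda_{ij}|z_i|\big)\Big).$$

The bound does not depend on $n$. Montel's theorem and the identity theorem give locally uniform convergence on complex space, and hence convergence of derivatives. □

### 3.3. Escape from the Optimal Path

Drawing the optimal path with probability one is a rest point of (5). We now show that a single nonoptimal initial entry on that path keeps the algorithm away from it in the long run.

**Proposition 5.** *Let $1/2<\beta<(1-1/n)(1-\max_ih_i)$. Almost surely on $\mathcal N$, every limit trajectory satisfies $b(t)\ge2-1/\beta$ for all $t$.*

*Proof.* Let $a^k,b_1^k,b_2^k$ be the fractions of nonoptimal entries in the histories of the root and the two lock nodes. The root replies nonoptimally with probability $b_1^k+b_2^k-b_1^kb_2^k$.

A relay of type $i$ replies with an arc into the lock with probability at most $h_i$. By (2), the frequency of those arcs has upper limit at most $h_i$. So for all large $k$, each lock node replies nonoptimally with probability at least $\beta a^k$.

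Put $\alpha=\sqrt{2\beta}>1$ and $W_k=k(\alpha a^k+b_1^k+b_2^k)$. This process has bounded nonnegative increments, and $W_1\ge1$ on $\mathcal N$. For large $k$, the conditional mean $I_k$ of $W_{k+1}-W_k$ satisfies

$$I_k\ge\alpha\Big(\frac{W_k}k-b_1^kb_2^k\Big)\ge\alpha\,\frac{W_k}k\Big(1-\frac{W_k}{4k}\Big).\tag{7}$$

Since $1/k\le W_k/k\le2+\sqrt2<4$, the sums $A_k=\sum_{l<k}I_l$ diverge. The conditional variance of each increment is $O(I_k)$, so the martingale strong law gives $W_k/A_k\to1$.

By (7), there are constants $\varepsilon_0,\varepsilon_1>0$ such that, for large $k$,

$$\frac{A_k}k\le\varepsilon_0\quad\Longrightarrow\quad\frac{A_{k+1}}{k+1}\ge\frac{A_k}k\Big(1+\frac{\varepsilon_1}{k+1}\Big).$$

The product of these growth factors diverges. In any single step, $A_k/k$ is multiplied by at least $k/(k+1)$. Hence $\liminf W_k/k=\liminf A_k/k\ge\varepsilon_0$.

It follows that $\alpha a+2b\ge\varepsilon_0$ on every limit trajectory. By (5), $\dot a\ge-a$ and $\dot b\ge\beta a-b$, so

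$$b(t+1)\ge e^{-1}\big(b(t)+\beta a(t)\big).$$

Thus $\underline b=\inf b$ is positive. Finally, $b\ge\beta\mathcal M^2(2b-b^2)$ gives $\underline b\ge\beta(2\underline b-\underline b^2)$. Dividing by $\underline b$ proves the claim. □

## 4. Algorithm Analysis: Prescribed Dynamics and Nonconvergence

### 4.1. Approximating Polynomials

The order in which the root examines the levels produces the functions $\psi_j$. We first show that these can approximate any polynomial, even when the levels involved contain a small and nearly balanced share of the chains.

**Proposition 6.** *Let $g:\mathbb R^d\to\mathbb R^d$ be polynomial. There is $J$ such that, for every $\kappa>0$, there are positive rationals $\lambda_{ij}$ and rationals $c_{ij}$, for $j<J$, satisfying*

$$\sum_{j<J}\lambda_{ij}\le\kappa,\qquad\Big|\frac{\lambda_{1j}}{\lambda_{ij}}-1\Big|<\kappa,\qquad\Big\|\sum_{j<J}c_{ij}\psi_j-g_i\Big\|_{C^1([-3,3]^d)}\le\kappa.$$

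*Proof.* Let $D$ bound the degree of $g$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $D$, and put $J=1+\dim\mathcal P$. The positive vectors that satisfy the middle condition form a nonempty open cone. We choose rational vectors $\mu_1,\dots,\mu_{J-1}$ in this cone so that the functionals

$$T_j(P)=\int_0^1P(\mu_1+\dots+\mu_{j-1}+\tau\mu_j)\,d\tau$$

are linearly independent on $\mathcal P$.

To choose $\mu_j$, take a nonzero $P\in\mathcal P$ annihilated by $T_1,\dots,T_{j-1}$. Let $P_l$ be the homogeneous part of degree $l$ of $P(\mu_1+\dots+\mu_{j-1}+\cdot)$. Then $T_j(P)=\sum_lP_l(\mu_j)/(l+1)$ is a nonzero polynomial in $\mu_j$. It is therefore nonzero at some rational point of the cone, which we take as $\mu_j$.

The $T_j$ now form a basis of the dual of $\mathcal P$. So for each multi-index $\nu$ with $|\nu|\le D$, some combination of them extracts the coefficient of $\mu^\nu$.

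Put $\lambda_j=\sigma\mu_j$ for a small rational $\sigma>0$. Then $\psi_j(z)$ is $T_j$ applied to the function $\mu\mapsto e^{-\sigma\mu\cdot z}$. By Taylor's formula, the same combination of the $\psi_j$ equals

$$\frac{(-\sigma)^{|\nu|}}{\nu!}z^\nu+O(\sigma^{D+1})\quad\text{in }C^1([-3,3]^d).$$

Thus each monomial of $g$ is approximated within $O(\sigma)$ by a combination of the $\psi_j$. Take $\sigma$ small and perturb the coefficients to rationals. □

### 4.2. Emulating a Vector Field

We treat two regimes together. In **regime A**, $L=1$ and $h=0$, and we set $\theta(s)=1-e^{-s/2}$. In **regime B**, $h$ is any fixed rational vector in $[0,1/2)^d$ and $L$ is large, and we set $\theta(s)=1$. Define

$$F(s)=1-e^{-s}+e^{-s}\theta(s).$$

Thus $F(s)=1-e^{-3s/2}$ in regime A, and $F\equiv1$ in regime B.

For $\xi\in\Delta$, write $\zeta=h\cdot\xi\in[0,1/2)$ and set

$$b(\xi)=\frac{1-2\zeta}{1-\zeta},\qquad p(\xi)=2b(\xi)-b(\xi)^2=1-\Big(\frac\zeta{1-\zeta}\Big)^2.$$

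Let $s(\xi)$ be the positive solution of $s=p(\xi)F(s)$. In regime B it equals $p(\xi)$. In regime A it is the constant $s^\ast\approx0.583$ satisfying $s^\ast=1-e^{-3s^\ast/2}$.

**Proposition 7.** *Fix a regime, an inward field $f$ and $\varepsilon>0$. There are a network of that regime with $n\ge1/\varepsilon$, a $C^1$ embedding $\Psi$ of $\Delta$ into the affine hull of $X$, and an inward field $\tilde f$ with $\|\tilde f-f\|_{C^1}\le\varepsilon$, such that the following hold.*

*(i) Almost surely on $\mathcal N$, every limit trajectory has the form $t\mapsto\Psi(\xi(\gamma t))$, where $\xi:\mathbb R\to\Delta$ solves $\dot\xi=\tilde f(\xi)$.*

*(ii) At $\Psi(\xi)$, the sum $\sum_jy_{ij}$ is within $\varepsilon$ of $s(\xi)\xi_i$ for each $i$. The product of the frequencies along the optimal path is within $\varepsilon$ of $(\zeta/(1-\zeta))^4$.*

*(iii) If $\xi^\ast$ is a linearly unstable zero of $\tilde f$, then $\Pr(x^k\to\Psi(\xi^\ast))=0$.*

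*Proof.* Fix a polynomial map $g$, to be specified in Step 5. We build a network for each small $\kappa>0$. All limits below are taken as $\kappa\to0$.

**Step 1: Parameters.** Take $J$, and the $\lambda_{ij}$ and $c_{ij}$ for $j<J$, from Proposition 6. In regime B, let $L=\lceil1/\kappa\rceil$. Put $\lambda_{iJ}=L/2$ and $c_{iJ}=0$. Choose a rational $\gamma\in(0,\kappa]$ with $\gamma|c_{ij}|\le\kappa\lambda_{ij}$ for all $i,j$, and set

$$e_{ij}=\frac{\lambda_{1j}+\gamma c_{ij}}{\lambda_{ij}}.$$

Then $|e_{ij}-1|\le2\kappa$ and $e_{iJ}=1$. The left side of (4) tends to $1/2+h_i$, so (4) holds for small $\kappa$.

Finally, use Proposition 4 to choose $n\ge1/\kappa$ so that the right side of (5) is within $\gamma^2$ of its limit as $n\to\infty$. This distance is measured in $C^1$ on the box where all variables lie in $[-2,2]$. We call the limiting equations the *Poisson system*. Their dimension does not depend on $\kappa$.

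**Step 2: Slow and fast coordinates.** Put

$$\eta_i=\sum_je_{ij}y_{ij},\qquad\phi=\sum_j\lambda_{1j}\psi_j,\qquad g_i^\kappa=\sum_jc_{ij}\psi_j.$$

By (6) and the choice of $e_{ij}$, the Poisson system gives

$$\dot z=\eta-z,\qquad\dot\eta=\Phi z+\gamma H-\eta,\tag{8}$$

where

$$\begin{gathered}
\Phi=p\big[\chi(Z)+e^{-Z}\phi(\tilde z)\big],\qquad\omega_i=\frac1\gamma\Big(\sum_je_{ij}m_{ij}-z_i\Big),\\
H_i=p\big[\chi(Z)\omega_i+e^{-Z}\big(\phi(\tilde z)+\tilde z_ig_i^\kappa(\tilde z)\big)\big].
\end{gathered}$$

The factor $\Phi$ is the same for all types. This is what makes their proportions move slowly. Define

$$s=\langle z\rangle,\qquad r=\langle\eta\rangle,\qquad\xi=z/s,\qquad v=(\eta-r\xi)/\gamma,$$

so that $\langle v\rangle=0$. Equation (8) becomes

$$\begin{gathered}
\dot\xi=\gamma v/s,\qquad\dot s=r-s,\qquad\dot r=\Phi s+\gamma\langle H\rangle-r,\\
\dot v=H-\langle H\rangle\xi-(1+r/s)v.
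\end{gathered}\tag{9}$$

Also $\dot\omega=-\omega$.

Let $w$ collect $a,b,r,s,\omega,v$ and the $y_{ij},m_{ij}$ with $j<J$. Where $s>0$, the pair $(\xi,w)$ is a system of coordinates. Its inverse is given by $z=s\xi$ and

$$y_{iJ}=r\xi_i+\gamma v_i-\sum_{j<J}e_{ij}y_{ij},\qquad m_{iJ}=s\xi_i+\gamma\omega_i-\sum_{j<J}e_{ij}m_{ij}.\tag{10}$$

We work in the box of Step 1, with $s$ bounded away from zero. There the coordinate change has first and second derivatives of order $O(1/\gamma)$, and those of its $\xi$-component are bounded. For bounded $(\xi,w)$, its inverse has bounded derivatives. In the new coordinates, (5) therefore differs from the Poisson system by $O(\gamma)$, and by $O(\gamma^2)$ in the $\xi$-component. These estimates hold uniformly in this region, and they hold in $C^1$ for bounded $(\xi,w)$.

For bounded $(\xi,w)$ we also have, in $C^1$,

$$Z\to s,\qquad\sum_jy_{ij}\to r\xi_i,\qquad\phi(\tilde z)\to\frac{\theta(s)}s,\qquad g^\kappa(\tilde z)\to g(s\xi).$$

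The first two limits follow from (10), and the last from Proposition 6. For the third, the levels $j<J$ contribute $O(\kappa)$, while

$$\lambda_{1J}\psi_J(z)=e^{-\sum_{j<J}\lambda_j\cdot z}\,\frac{1-e^{-L\langle z\rangle/2}}{\langle z\rangle}.$$

Consequently (5) converges in $C^1$ to the system

$$\begin{gathered}
\dot\xi=0,\qquad\dot a=p-a,\qquad\dot b=a-\zeta r-b,\qquad\dot r=pF(s)-r,\qquad\dot s=r-s,\\
\dot\omega=-\omega,\qquad\dot y_{ij}=p\chi(s)m_{ij}-y_{ij},\qquad\dot m_{ij}=y_{ij}-m_{ij}\quad(j<J),\\
\dot v=H^0-\langle H^0\rangle\xi-(1+r/s)v,
\end{gathered}\tag{11}$$

where $H_i^0=p\big[\chi(s)\omega_i+e^{-s}\big(\theta(s)/s+s\xi_ig_i(s\xi)\big)\big]$.

**Step 3: The limiting system.** Consider a solution of (11) that is bounded on $\mathbb R$ and has $\xi\in\Delta$, $b\le1$, $\inf b>0$ and $\inf s>0$. We show that it is constant and determined by $\xi$.

In regime A we have $\zeta=0$, and in regime B we have $r=\mathcal Mp=a$. In either case,

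$$b=(1-\zeta)\mathcal M^2(2b-b^2).$$

The map $b\mapsto(1-\zeta)(2b-b^2)$ is increasing on $[0,1]$. It lies above the diagonal on $(0,b(\xi))$ and below it on $(b(\xi),1]$. Taking infima and suprema gives $b\equiv b(\xi)$, and hence $a\equiv p(\xi)$.

The same argument applied to $s=p(\xi)\mathcal M^2F(s)$ gives $r\equiv s\equiv s(\xi)$. Next, $\omega\equiv0$. Since $p\chi(s)<1$, we also get $y_{ij}\equiv m_{ij}\equiv0$ for $j<J$. Finally, $v\equiv\frac12(H^0-\langle H^0\rangle\xi)$.

Call this rest point $w_0(\xi)$. Its formula is smooth on a neighborhood of $\Delta$. The linearization in $w$ is block triangular, once $r$ is replaced by $a-r$ in regime B. Its eigenvalues are among

$$-1,\qquad-2,\qquad-1\pm\sqrt{2\zeta},\qquad-1\pm\sqrt{pF'(s)},\qquad-1\pm\sqrt{p\chi(s)}.$$

Here $pF'(s)$ equals $\frac32(1-s^\ast)<1$ in regime A and $0$ in regime B. So all the eigenvalues are negative, and Fact 3 applies. For small $\kappa$, system (5) is tangent to the graph of a function $w_\kappa$, and $w_\kappa\to w_0$ in $C^1(\Delta)$.

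**Step 4: Every limit trajectory lies on the graph.** Apply Proposition 5 with $\beta=5/6$ in regime A, and with a fixed $\beta\in(1/2,1-\max_i h_i)$ in regime B. Put $b_0=2-1/\beta$. Call a solution of (5) *admissible* if it is defined on $\mathbb R$, represents points of $X$, and satisfies $b\ge b_0$. Almost surely on $\mathcal N$, every limit trajectory is admissible.

We first bound $s$ from below on admissible solutions. Take $K=4/3$ in regime A and $K=2/b_0$ in regime B. Then $b_0K>1$, and $K\le1+L/3$ for small $\kappa$. Comparing the equations for $z$ and $m$ in (5) gives $s\ge\frac23Z$ for small $\kappa$. Hence

$$Z+\sum_j\lambda_j\cdot\tilde z\ge KZ+\gamma/2.$$

We have $Z=\mathcal M^2\big(p\sum_{i,j} B^n_{ij}\big)$ and $p\ge b_0$. By Proposition 4, $\underline Z=\inf Z\in[0,1]$ therefore satisfies

$$\underline Z\ge b_0\big(1-e^{-K\underline Z-\gamma/2}\big)-O(\gamma^2)>b_0\big(1-e^{-K\underline Z}\big)$$

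for small $\kappa$. Since $b_0K>1$, this strict inequality forces $\underline Z$ above the positive root of $t=b_0(1-e^{-Kt})$. So $s$ has a positive lower bound independent of $\kappa$.

Next, $\dot\omega=-\omega+O(\gamma)$ gives $\omega=O(\gamma)$. Then $H=O(1)$, and (9) gives $\dot v=O(1)-(1+r/s)v$ with $r/s\ge0$. For each fixed $\kappa$, $v$ is bounded on $\mathbb R$, so integrating from $-\infty$ gives $v=O(1)$. Admissible solutions thus lie in a compact set of the $(\xi,w)$-space that does not depend on $\kappa$.

We claim that $\|w(t)-w_0(\xi(t))\|\to0$, uniformly over admissible solutions and times. Otherwise, shift a sequence of violations to time $0$ and apply the Arzelà–Ascoli theorem. The limit is a solution of (11) of the kind considered in Step 3, but it is off the graph of $w_0$ at time $0$. This contradicts Step 3.

By Fact 3, all admissible solutions lie on the graph of $w_\kappa$ when $\kappa$ is small. Let $\Psi(\xi)$ be the point with coordinates $(\xi,w_\kappa(\xi))$.

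**Step 5: Motion on the graph.** On the graph, $\dot\xi=\gamma f_\kappa(\xi)$, where $f_\kappa=v/s+O(\gamma)$ in $C^1$. By Step 3, $f_\kappa$ converges in $C^1$ to $f^g-\langle f^g\rangle\xi$, where

$$f^g_i(\xi)=\rho(\xi)\Big(1+\xi_i\,\frac{s^2g_i(s\xi)}{\theta(s)}\Big),\qquad\rho(\xi)=\frac{p(\xi)e^{-s}\theta(s)}{2s^2}>0,\qquad s=s(\xi).\tag{12}$$

The functions $\rho$ and $s$ do not depend on $g$. We now choose $g$.

Pick $\delta_0\in(0,1/d)$ such that $f_i>0$ wherever $\xi_i\le\delta_0$. Using a smooth cutoff, form a pointwise convex combination $\hat f$ of $f$ and $\rho(\xi)(\mathbf 1-d\xi)$. Choose it to equal the latter near the boundary of $\Delta$, and to equal $f$ where $\min_i\xi_i\ge\delta_0/2$. Then $\langle\hat f\rangle=0$, and $\hat f_i>0$ wherever $\xi_i\le\delta_0$.

The function $(\hat f_i/\rho-1)/\xi_i$ equals $-d$ near the boundary, so it extends in $C^1$ across the boundary. Hence

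$$g_i^\ast(z)=\frac{\theta(s(\xi))}{s(\xi)^2}\cdot\frac{\hat f_i(\xi)/\rho(\xi)-1}{\xi_i},\qquad\xi=\frac z{\langle z\rangle},$$

is $C^1$ near the compact set $\{s(\xi)\xi:\xi\in\Delta\}$. Substituting $g^\ast$ in (12) gives exactly $\hat f$.

Choose a polynomial $g$ that is $C^1$-close to $g^\ast$ near this set, and then choose $\kappa$ small. This makes $f_\kappa$ as close to $\hat f$ in $C^1$ as we wish. Put $\tilde f=f_\kappa+f-\hat f$. We may assume that the $i$th components of both $f_\kappa$ and $\tilde f$ are positive wherever $\xi_i\le\delta_0$.

A solution of $\dot\xi=f_\kappa(\xi)$ with $\xi_i\le\delta_0$ at some time leaves $\Delta$ in backward time. Admissible solutions therefore stay in the region where $f_\kappa=\tilde f$, which proves (i).

For (ii), use $w_\kappa\to w_0$ and (10). The product along the optimal path is $(1-a)(1-b)^2$, and at $w_0(\xi)$ this equals $(\zeta/(1-\zeta))^4$.

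**Step 6: Unstable zeros.** Let $\xi^\ast$ be as in (iii), and put $x^\ast=\Psi(\xi^\ast)$. We may assume $x^\ast\in X$. Since $f_\kappa=\tilde f$ near $\xi^\ast$, the point $x^\ast$ is a rest point of (3). The tangent space of the graph at $x^\ast$ is invariant under the linearization of (3). The restriction to this space is similar to $\gamma D\tilde f(\xi^\ast)$, so $x^\ast$ is linearly unstable.

At $x^\ast$, every non-root node has $\pi_u=m_u<1$. For relays and chain nodes this holds because $n$ is large, and for the lock because $b>0$. So each of these nodes draws each of its arcs with positive probability. By the list in Section 3.1, each arc of the root is then a reply with positive probability.

Let $\vartheta$ be a unit vector parallel to the affine hull of $X$. Its coordinates sum to zero at each node. Suppose first that $\vartheta$ is nonzero at some non-root node. With positive probability that node is out of play, and given such a draw its reply is uniform and independent of the other replies. Thus $\vartheta\cdot U^{k+1}$ has positive variance when $x^k=x^\ast$. If $\vartheta$ is supported at the root, the variance is positive because the root's reply has full support.

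Since the mean is zero, the expectation of $(\vartheta\cdot U^{k+1})^+$ is positive at $x^\ast$. It is continuous in $(x^k,\vartheta)$, so by compactness it is uniformly positive near $x^\ast$. Fact 2 gives (iii). □

### 4.3. Main Results

We first record what regime A yields.

**Theorem 1.** *Let $f$ be an inward field on $\Delta$, and let $\varepsilon>0$. There is a staged network with $S=5$, depth three, a unique optimal path and $\Pr(\mathcal N)\ge1-\varepsilon$ that has the following property.*

*There are $\gamma>0$, a $C^1$ embedding $\Psi$ of $\Delta$, and a field $\tilde f$ with $\|\tilde f-f\|_{C^1}\le\varepsilon$, such that, almost surely on $\mathcal N$, every limit trajectory is $t\mapsto\Psi(\xi(\gamma t))$ for a solution of $\dot\xi=\tilde f(\xi)$. Moreover, the root has $d$ disjoint groups of arcs whose total frequencies at $\Psi(\xi)$ are within $\varepsilon$ of $s^\ast\xi_1,\dots,s^\ast\xi_d$.*

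*Proof.* Apply Proposition 7 in regime A, and group the root's arcs to relays by type. Put the root in stage 1, the relays and the first lock node in stage 2, the chain nodes and the second lock node in stage 4, and the target in stage 6. Subdivide every arc that skips a stage, using its own dummy nodes. This removes all parallel arcs and leaves decision nodes only in stages 1, 2 and 4. □

Any smooth field near a compact subset of the interior of $\Delta$ agrees on that subset with an inward field. Since hyperbolic sets persist under $C^1$ perturbation, the mean dynamics (3) can contain horseshoes already at depth three. To obtain almost sure nonconvergence of the algorithm itself, we use a field whose recurrent set is known exactly.

**Corollary 1.** *Let $d=3$ and $\varepsilon>0$. In either regime, there are a network with $n\ge1/\varepsilon$, an embedding $\Psi$ satisfying Proposition 7(ii), and a simple closed curve $\Gamma\subset\Delta$ passing within $\varepsilon$ of each vertex, with the following property. Almost surely on $\mathcal N$, the set of accumulation points of $(x^k)$ is $\Psi(\Gamma)$.*

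*Proof.* Let $V=27\xi_1\xi_2\xi_3$ and $\delta\in(0,1)$. With indices taken modulo 3, define

$$f_i(\xi)=(\delta-V)(1-3\xi_i)+\xi_i(\xi_{i+1}-\xi_{i-1}).$$

This is an inward field. In the interior of $\Delta$, its solutions satisfy

$$\dot V=V(\delta-V)\Big(\sum_i\frac1{\xi_i}-9\Big).$$

The last factor is positive except at the barycenter. The barycenter is a source, with eigenvalues $3(1-\delta)\pm\mathrm i/\sqrt3$.

The closed curve $V=\delta$ contains no zero of $f$. By the displayed equation, it is a hyperbolic periodic orbit that attracts every point except the barycenter. For small $\delta$, it passes within $\varepsilon/2$ of each vertex.

Hyperbolic rest points and periodic orbits persist as isolated invariant sets under small $C^1$ perturbations, and the chain recurrent set is upper semicontinuous. So for $\tilde f$ close enough to $f$, the chain recurrent set consists of one source and one periodic orbit $\Gamma$ near the curve $V=\delta$.

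Apply Proposition 7 with sufficient accuracy. By part (i) and Fact 1, almost surely on $\mathcal N$ the accumulation set is the image under $\Psi$ of either the source or all of $\Gamma$. Part (iii) excludes the source. □

**Theorem 2.** *For every $\varepsilon>0$ there is a staged network with $S=5$, depth three, a unique optimal path of cost $0$ and $\Pr(\mathcal N)\ge1-\varepsilon$ for which the following holds almost surely on $\mathcal N$. The accumulation points of $(x^k)$ form a fixed simple closed curve. The expected cost of the drawn path, given the histories, has lower limit at most $\varepsilon$ and upper limit at least $1/2$.*

*Proof.* Use Corollary 1 in regime A with high accuracy, and stage the network as in Theorem 1. Give the costly arcs of the type 1 relays cost $C'$, and all other costly arcs cost $C+1$. Then divide all costs by $C'$. The replies do not depend on the choice of $C'\ge C+1$.

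As $C'\to\infty$, the cost of a path tends to $1$ if it uses a costly arc of a type 1 relay, and to $0$ otherwise. At an accumulation point, each relay draws a costly arc with probability $1-O(1/n)$. By Proposition 7(ii), the expected cost at $\Psi(\xi)$, for $\xi\in\Gamma$, can therefore be made uniformly close to $s^\ast\xi_1$. On $\Gamma$, the coordinate $\xi_1$ comes close to both $0$ and $1$, and $s^\ast>1/2$. □

By Proposition 2(b), the depth in Theorems 1 and 2 cannot be reduced. Longer chains allow the cycle to control the optimal path itself.

**Theorem 3.** *Let $0\le q_-\le q_+\le1$ and $\varepsilon>0$. There is a staged network with a unique optimal path and $\Pr(\mathcal N)\ge1-\varepsilon$ such that, almost surely on $\mathcal N$,*

$$\Big|\liminf_{k\to\infty}q_k-q_-\Big|<\varepsilon\qquad\text{and}\qquad\Big|\limsup_{k\to\infty}q_k-q_+\Big|<\varepsilon.$$

*In particular, taking $q_-=0$ and $q_+=1$ gives a network in which, almost surely on $\mathcal N$, both $q_k>1-\varepsilon$ and $q_k<\varepsilon$ occur infinitely often.*

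*Proof.* The function $\zeta\mapsto(\zeta/(1-\zeta))^4$ increases continuously from $0$ to $1$ on $[0,1/2]$. Choose rationals $0\le h_1\le h_2=h_3<1/2$ such that its values at $h_1$ and $h_2$ are within $\varepsilon/2$ of $q_-$ and $q_+$, respectively.

Apply Corollary 1 in regime B with high accuracy, and insert dummy nodes. On $\Gamma$, the quantity $h\cdot\xi$ stays in $[h_1,h_2]$ and comes as close as we wish to both endpoints. The lower and upper limits of $q_k$ are the minimum and maximum, over $\Psi(\Gamma)$, of the product of frequencies along the optimal path. Proposition 7(ii) completes the proof. □

## 5. Conclusion and Future Work

The analysis of Dolinskaya et al. keeps the probability of drawing the optimal path bounded away from zero in each network. Theorem 3 shows that, up to arbitrarily small error, there is no further general restriction on the lower and upper limits of that probability. The algorithm can draw the optimal path almost every time for a long stretch and later almost never. Storing the incumbent is therefore essential, and one cannot rely on the frequencies or the expected cost to converge. For networks with a unique optimum, convergence is guaranteed at depth two and can fail at depth three.

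Our networks are large and use exact ties, and their cycles are periodic in $\log k$. We make no claim about typical instances or short runs. It remains open whether nonconvergence can occur with $S=4$ and no parallel arcs, whether Theorem 3 holds at bounded depth, and whether the frequencies always converge when the network is a tree whose leaves are joined to the target.
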